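\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\def\done{\hspace*{\fill}\rule{1.8mm}{2.5mm}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Asymptotically Optimal Rebuffering of a Finite Media File under Light-Tailed Markov-Modulated Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best tradeoff between waiting and starvation that a causal media player can achieve. A file of known size $N$ is played at a constant rate from an unlimited buffer. The arrivals are light-tailed and satisfy a martingale condition, which covers Poisson, Markovian ON/OFF and finite-state Markov-modulated traffic. The \emph{regret} of a player is its expected waiting time in excess of the minimum possible with hindsight, plus a penalty $c$ per expected stall. Let $\rho$ be the ratio of the arrival rate to the playback rate, and $\sigma^2$ the asymptotic variance of the arrivals. For a fixed arrival process, the optimal regret is
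\[
O(1)\ \text{ if }\rho>1,\qquad (1.2076\ldots)\sqrt{c\sigma}\,N^{1/4}+O(1)\ \text{ if }\rho=1,\qquad c\log_2\log N+O(1)\ \text{ if }\rho<1 .
\]
One formula gives the leading order uniformly across the transitions between these regimes. Near $\rho=1$, an explicit threshold that depends on the remaining file size is optimal up to an additive constant. We also construct a player that knows nothing about the traffic. Its regret is within an additive constant of the optimum at each fixed $\rho\ne1$, and is uniformly at most a constant times one plus the optimum. In contrast, for Poisson arrivals with $\rho<1$, every fixed prefetching threshold has regret $\Omega(\sqrt N)$.
\end{abstract}

\section{Introduction}

A media player that runs out of packets must decide how long to wait before it resumes. A short wait invites another starvation, and a long wait may turn out to be unnecessary. Both degrade the quality of experience (QoE).

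Xu, Altman, El-Azouzi, Haddad, Elayoubi and Jimenez \cite{Xu} computed the distribution of the number of starvations in a file of $N$ packets when the same prefetching threshold is used throughout. They then tuned this threshold. They also suggested resetting it at each starvation, using the measured arrival rate and the remaining file size. This raises a question that the analysis of a given rule cannot settle: \emph{how well can any causal player trade waiting against starvation, and which player achieves this?}

We answer the question for a constant playback rate and a cost that is linear in the waiting time and in the number of stalls. Some waiting is unavoidable even when all arrival times are known in advance. We subtract it from the cost and call the remainder the regret. The subtraction does not change the optimal policy. Our lower bounds allow the player to know the law of the arrivals, observe the channel state, randomize, and pause before the buffer is empty.

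Two mechanisms determine the answer. A slot of waiting is wasted exactly when the rest of the file could already have been played without starvation. Near the critical load $\rho=1$, with $y$ packets buffered, this event has probability about $hy$, where $h$ depends on the remaining file size. A stall that collects $x$ packets therefore costs about $c+hx^2/2$, and the cost per packet is smallest at $x=\sqrt{2c/h}$. When $\rho<1$, the shortfall over the remaining $n$ packets can be predicted to within about $\sqrt n$. One stall can then reduce the remaining file from $n$ to about $\sqrt n$ with almost no waste, and it cannot do much better.

Our results are the following. They assume a known file size, an unlimited buffer, and the light-tail and weak-dependence conditions of Assumption~\ref{as}.

\begin{itemize}
\item For $|1-\rho|=O(N^{-1/2})$, we find the optimal regret up to an additive constant, and an explicit threshold policy that attains it (Theorem~\ref{th:crit}).
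\item We give a policy that uses no traffic parameter. For fixed $\rho<1$, its expected waiting time is within a constant of that of a clairvoyant player, and it has at most $\log_2\log N+O(1)$ stalls on average (Theorem~\ref{th:blind}).
\item We find the leading order of the optimal regret, with its constant, uniformly in the load (Theorem~\ref{th:all}). It follows that the parameter-free policy has the optimal order at all loads (Corollary~\ref{cor}).
\item For Poisson arrivals, we show that fixed thresholds have regret $\Omega(\sqrt N)$ at any fixed $\rho<1$. We also show that near $\rho=1$ a player that does not know the rate must lose a factor greater than one (Propositions~\ref{pr:fixed} and~\ref{pr:price}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:crit} describes the system and treats the critical load. Section~\ref{sec:blind} treats unknown traffic parameters, and Section~\ref{sec:all} gives the optimum at all loads. Section~\ref{sec:app} applies the results to streaming, and Section~\ref{sec:concl} concludes. Three technical lemmas are proved in the Appendix.

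\section{Related Work}
\label{sec:related}

The closest fundamental limits concern the start-up delay and the probability of at least one starvation. ParandehGheibi et al.\ \cite{PG} bound the initial buffer needed under Poisson arrivals. Combes, Sidi and Elayoubi \cite{Combes} show that the necessary start-up delay is bounded, of order $\sqrt N$, or linear in $N$, according to the load. Weber \cite{Weber} compares clairvoyant, static and online choices of the start time. These works do not optimize over the decisions taken after a starvation.

Repeated starvations have been analyzed for given families of rules. Xu et al.\ \cite{Xu} use ballot theorems and recursions. Liang and Liang \cite{Liang} compare recovery schemes over a Markov channel. Luan, Cai and Shen \cite{Luan} choose thresholds through a diffusion approximation. Bethanabhotla, Caire and Neely \cite{BCN} re-estimate the rebuffering delay at each stall. We know of no earlier result that gives the growth of the optimal regret over all causal rebuffering policies.

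We borrow three ideas from other fields. Bartroff \cite{Bartroff} samples a Brownian motion with known positive drift in stages until it crosses a boundary, and shows that efficient stage sizes follow the iterates of $\sqrt{x\log x}$. The same mechanism produces our $\log\log N$ term. His results concern a bounded number of stages, whereas here the number is unbounded and the drift may be unknown or close to zero. The threshold $\sqrt{2c/h}$ is the analogue of Keller's square-root rule for inspecting a system with a given hazard rate \cite{Keller}. Finally, we handle correlated arrivals by the perturbed test function method \cite{Kushner}.

\section{Rebuffering Analysis Near the Critical Load}
\label{sec:crit}

\subsection{System Description}

Time is slotted, and playing a packet takes one slot, as in the M/D/1 model of \cite{Xu}. The file has $N\ge3$ packets. At the beginning of slot $t\ge1$, $a_t\in\{0,1,\dots\}$ packets arrive. The sequence $(a_t)$ is defined for all $t$, and packets after the $N$th are dummies. Put
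\[
A_t=a_1+\dots+a_t,\qquad Z_t=t-A_t,\qquad T=\min\{t:A_t\ge N\}.
\]
The filtration $(\F_t)$ contains the arrivals and any side information or randomization.

A \emph{policy} is an adapted sequence $(w_t)$, with $w_t=1$ if the player waits in slot $t$ and $w_t=0$ if it plays. Let $W_t=w_1+\dots+w_t$. After slot $t$, the number of unplayed packets of the file and the buffer content are
\[
n_t=N-t+W_t,\qquad b_t=W_t-Z_t .
\]
A policy must keep $b_t\ge0$ until the session ends at $n_t=0$. We write $\beta_t=b_{t-1}+a_t$ for the number of packets available in slot $t$.

Let $W$ be the total waiting time. A \emph{stall} is a maximal run of waiting slots, and $K$ is the number of stalls. The start-up phase counts as a stall. Excluding it would change every cost below by at most $c$. Deleting the waits in slots $t\ge T$ increases neither $W$ nor $K$, so we only consider policies without such waits. Then $W<T$, and $b_t<n_t$ in every waiting slot.

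Every policy satisfies
\[
W\ge M:=\max_{0\le t<T}Z_t\ge T-N .
\]
The \emph{greedy} policy, which waits only when $\beta_t=0$, has $W=M$. A clairvoyant player achieves $W=M$ with at most one stall. For a fixed $c>0$, the regret of a policy is
\[
R=\E[W-M]+c\,\E K,
\]
and $R^*$ is its infimum over all policies.

\subsection{The Arrival Process}

The following assumption is in force throughout the paper.

\begin{assumption}\label{as}
There are constants $B\ge1$ and $\rho,\sigma\in[1/B,B]$, and adapted processes $g_t,g'_t$ bounded in absolute value by $B$, such that $\varepsilon_t:=a_t-\rho+g_t-g_{t-1}$ satisfies
\[
\E[\varepsilon_t\mid\F_{t-1}]=0,\qquad \E[\varepsilon_t^2+g'_t-g'_{t-1}\mid\F_{t-1}]=\sigma^2 .
\]
Moreover, $\E[e^{a_t/B}\mid\F_{t-1}]\le B$.
\end{assumption}

Poisson arrivals satisfy this with $g=g'=0$ and $\sigma^2=\rho$. More generally, let $J_t$ be a finite irreducible Markov chain, and let the law of $(J_t,a_t)$ given the past depend only on $J_{t-1}$. Suppose that $a_t$ has an exponential moment and positive asymptotic variance. Then the assumption holds, with $g$ and $g'$ given by the solutions of the Poisson equations for $\E[a_t\mid J_{t-1}]$ and $\E[\varepsilon_t^2\mid J_{t-1}]$. This includes the ON/OFF source of \cite{Xu}. The assumption is preserved when the process is restarted at a stopping time.

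Define the mean deficit per slot and its associated scale by
\[
\theta=1-\rho,\qquad \ell=\min\big\{\sqrt N,\ \max(1,1/|\theta|)\big\}.
\]
The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line. Unless stated otherwise, they depend only on $B$ and $c$. The standard normal distribution function and density are $\Phi$ and $\varphi$. For $s\ge1$, put
\[
\omega(s)=1+\min\{\log s,\ |\log(s/\ell^2)|\},\qquad \Delta(s)=\sqrt s\,\omega(s).
\]
We have $\omega(t)\le\omega(s)(1+|\log(t/s)|)$. Hence, for each fixed $\gamma>0$, $s^\gamma\omega(s)$ is increasing and $s^{-\gamma}\omega(s)$ is decreasing, up to a constant factor.

\begin{lemma}\label{le:fluct}
(i) There is a random variable $\Gamma\ge1$ with $\Pp(\Gamma>u)\le Ce^{-u/C}$ such that, for every policy,
\begin{align}
|Z_t-\theta t|&\le\Gamma\Delta(t), && t\ge1,\label{eq:fwd}\\
|\rho(N+W_t-T)-(b_t-\theta n_t)|&\le\Gamma\Delta(n_t), && 0\le t<T.\label{eq:bwd}
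\end{align}
(ii) After any finite stopping time, the time needed for $k\ge1$ further arrivals has conditional mean at most $Ck$.

\noindent(iii) For any finite stopping time $\tau$, the distribution function of $(A_{\tau+k}-A_\tau-\rho k)/(\sigma\sqrt k)$ given $\F_\tau$ differs from $\Phi$ by at most $Ck^{-1/5}$.
\end{lemma}

\subsection{The Optimal Threshold}

For $y\ge0$ and $s,n>0$, define
\begin{align}
\mu_\theta(y,s)&=\frac{\sigma}{\sqrt s}\,\varphi\Big(\frac{y-\theta s}{\sigma\sqrt s}\Big)+\theta\,\Phi\Big(\frac{\theta s-y}{\sigma\sqrt s}\Big),\qquad
h_\theta(n)=\frac{2}{\sigma^2}\,\mu_{-\theta}(0,n),\nonumber\\
\Psi_\theta(y,n)&=\int_0^n\sqrt{2c\,h_\theta(n-s)}\;\mu_\theta(y,s)\,ds .\label{eq:Psi}
\end{align}
If $\overline X_s$ is the running maximum of a Brownian motion with drift $\theta$ and variance $\sigma^2$, then $\mu_\theta(y,s)=\partial_s\E(\overline X_s-y)^+$, and $h_\theta(n)>0$ is the density of $\overline X_n$ at zero.

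The \emph{threshold policy} begins a stall only when $\beta_t=0$. If $n$ packets remain to be played, it resumes as soon as $\beta_t\ge\min\{x(n),n\}$, where
\[
x(n)=\sqrt{2c/h_\theta(n)} .
\]

\begin{theorem}\label{th:crit}
Fix $\alpha>0$ and suppose that $|\theta|\sqrt N\le\alpha$. Then both $R^*$ and the regret of the threshold policy equal
\[
\Psi_\theta(0,N)+O(1).
\]
If the session starts with $b$ packets buffered, and $M$ denotes the waiting time of the greedy policy, the same holds with $\Psi_\theta(b,N)$. The error terms depend only on $B$, $c$ and $\alpha$.
\end{theorem}

In the rest of this section, constants may also depend on $\alpha$, and we drop the subscript $\theta$. Put $r(n)=\sqrt{2ch(n)}$. For $n\le N$ we have
\[
h\asymp n^{-1/2},\qquad x\asymp n^{1/4},\qquad r=hx,\qquad hx^2/2=c .
\]
Let $v=y/\sqrt n$ and $\Lop=\frac{\sigma^2}{2}\partial_y^2-\theta\partial_y-\partial_n$. Define
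\[
U(y,n)=\int_0^n\mu(y,s)\,ds,\qquad F=1+U_y=\Pp(\overline X_n\le y),\qquad G=-\Psi_y .
\]

\begin{lemma}\label{le:smooth}
On $y\ge0$, $0<n\le N$, we have $\Lop U=\Lop\Psi=0$ and, for $i+j\le3$,
\[
|\partial_y^i\partial_n^jU|\le Cn^{\frac12-\frac i2-j}e^{-v^2/C},\qquad
|\partial_y^i\partial_n^j\Psi|\le Cn^{\frac14-\frac i2-j}e^{-v^2/C}.
\]
Moreover, $F(0,n)=0$, $F_y(0,n)=h(n)$ and $G(0,n)=r(n)$.
\end{lemma}

We use the shifted buffer $y_t=b_t+g_t+B+1\ge1$, which satisfies $y_t=y_{t-1}+\varepsilon_t-\theta+w_t$. Put $v_t=y_t/\sqrt{n_t}$ and $e_t=n_t^{-1/2}(1+v_t)^{-3}$.

\begin{lemma}\label{le:dynkin}
Fix a sufficiently large constant integer $n_*$. Let $N>n_*$, and let $t_*$ be the first slot with $n_t=n_*$. For every policy, every initial buffer and $f\in\{U,\Psi\}$,
\[
\E\sum_{t\le t_*}w_te_t\le C,\qquad f(y_0,N)=-\E\sum_{t\le t_*}w_tf_y(y_t,n_t)+O(1).
\]
\end{lemma}

\noindent\textbf{Proof of Theorem~\ref{th:crit}:}
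By Lemma~\ref{le:fluct}(ii), the last $n_*$ packets contribute $O(1)$ to $\E W$ and $\E K$. We may therefore assume $N>n_*$ and restrict all sums to $t\le t_*$. Functions inside sums are evaluated at $(y_t,n_t)$.

\emph{Step 1: a formula for the regret.} Lemma~\ref{le:dynkin} with $f=U$ gives
\[
\E W=U(y_0,N)+\E\sum w_tF+O(1).
\]
The greedy policy waits only when $y_t\le2B+1$, and there $F=O(e_t)$. Hence $\E M=U(y_0,N)+O(1)$. Lemma~\ref{le:dynkin} with $f=\Psi$ gives $\Psi(b,N)=\E\sum w_tG+O(1)$. Thus, for every policy,
\begin{equation}\label{eq:R1}
R=\Psi(b,N)+c\,\E K+\E\sum w_t(F-G)+O(1).
\end{equation}

\emph{Step 2: the contribution of one stall.} During a stall, $n$ is constant, and so are $h$ and $x$. Let $Q(y)=\frac h2((x-y)^+)^2$, which lies in $[0,c]$ for $y\ge0$. For a waiting slot $t$, put $y_t^+=y_t+\varepsilon_{t+1}+\rho$. This equals $y_{t+1}$ if the stall continues, and it is always at least $y_t-2B$. The derivative $Q'$ is $h$-Lipschitz and vanishes on $[x,\infty)$. Therefore
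\begin{equation}\label{eq:Q}
\E[Q(y_t^+)-Q(y_t)\mid\F_t]=-\rho h(x-y_t)^++O\big(h\one\{y_t\le x+2B\}\big)=-h(x-y_t)^++O(e_t),
\end{equation}
where we used $|\theta|x=O(1)$.

The differences $Q(y_t^+)-Q(y_t)$ telescope over a stall. Write $y^-$ for $y_t$ in its first slot, and $y^+$ for $y_t^+$ in its last slot. With $\Upsilon=F-G+h(x-y)^+$, equation \eqref{eq:R1} becomes
\begin{equation}\label{eq:R2}
R=\Psi(b,N)+\E\sum w_t\Upsilon+\E\sum_{\rm stalls}\big[c-Q(y^-)+Q(y^+)\big]+O(1).
\end{equation}

\emph{Step 3: the lower bound.} Lemma~\ref{le:smooth} gives $F=hy+O(y^2/n)$, $G=hx+O(yn^{-3/4})$ and $G\le Cr$. Also $F$ is increasing in $y$. Choose a large constant $\gamma$, and then $n_*$ large. We obtain
\begin{equation}\label{eq:Ups}
\Upsilon=h(y-x)^++O(n^{-1/2})\quad(y\le\gamma x),\qquad \Upsilon\ge r\quad(y\ge\gamma x).
\end{equation}
In particular $\Upsilon\ge-Ce_t$. Each bracket in \eqref{eq:R2} is nonnegative, so $R\ge\Psi(b,N)-C$.

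\emph{Step 4: the threshold policy.} This policy waits only when $y_t\le x+2B+1$, and there $\Upsilon=O(e_t)$. Each of its stalls has $y^-\le2B+1$ and $y^+\ge x$. The corresponding bracket in \eqref{eq:R2} is thus at most $hxy^-\le Cn^{-1/4}$.

Sum \eqref{eq:Q} over one stall, conditionally on the history at its first slot $t_0$. This gives
\[
c/2\le Q(y^-)\le Cn^{1/4}\,\E\Big[\sum_{t\text{ in the stall}}e_t\ \Big|\ \F_{t_0}\Big].
\]
The brackets therefore have expected total at most $C\,\E\sum w_te_t=O(1)$, and $R\le\Psi(b,N)+C$. \done

\medskip
\noindent\textbf{Remark 1:} At $\rho=1$ we have $h(n)=\sqrt{2/(\pi\sigma^2n)}$. The theorem then reads
\begin{equation}\label{eq:quarter}
x(n)=(2\pi c^2\sigma^2n)^{1/4},\qquad R^*=\psi_0\sqrt{c\sigma}\,N^{1/4}+O(1),
\end{equation}
where $\psi_0=(2/\pi^3)^{1/4}\int_0^1s^{-1/2}(1-s)^{-1/4}ds=1.2076\ldots$

\section{Rebuffering Analysis with Unknown Traffic Parameters}
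\label{sec:blind}

\subsection{A Blind Policy}

We now allow any load, and construct a policy that uses only $N$ and the observed arrivals. In slot $t$, let
\[
n=n_{t-1},\qquad s_t=\min(t,n),\qquad \hat\theta_t=Z_t/t,\qquad L(s)=(1+\log s)^3 .
\]
The \emph{blind policy} follows two rules.
\begin{itemize}
\item It begins a stall only when $\beta_t=0$. If this happens in slot $t_0$, it computes
\[
d=s^{1/4}\big(1+\min\{\hat\theta\sqrt s,\,L(s)\}^2\big),\qquad\text{with } s=s_{t_0},\ \hat\theta=\hat\theta_{t_0}.
\]
\item It resumes in the first slot $t$ in which either the whole file has arrived, or
\begin{equation}\label{eq:resume}
t-t_0\ge d\qquad\text{and}\qquad \beta_t\ge\max\big\{1,\ n\big(\hat\theta_t-L(s_t)/\sqrt{s_t}\big)\big\}.
\end{equation}
\end{itemize}
The first condition in \eqref{eq:resume} imitates the fourth-root rule \eqref{eq:quarter}. The second waits until the buffer covers a conservative estimate of the future shortfall.

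\subsection{Waiting Time and Number of Stalls}

Write $Y=O_\Gamma(z)$ if $|Y|\le z\,e^{C\sqrt\Gamma}$. This implies $\E Y^2\le Cz^2$. Given a large constant $C_0$, we can choose $C_1$ so that the random scale $S=\ell^2e^{C_1\sqrt\Gamma}$ satisfies
\begin{equation}\label{eq:S}
C_0\Gamma\omega(s)\le\min\{|\theta|\sqrt s,\ L(s)\}\qquad\text{whenever } s>S\text{ and }|\theta|\ell\ge1 .
\end{equation}
Indeed, with $u=s/\ell^2$ we have $\Gamma\omega(s)\le(1+\log u)^3/C_1^2$ and $|\theta|\sqrt s\ge\sqrt u$. The condition $|\theta|\ell\ge1$ is automatic if $S<s\le N$.

As a first consequence,
\begin{equation}\label{eq:MT}
0\le N+M-T=O_\Gamma(\ell)\qquad\text{if }\theta>0 .
\end{equation}
To see this, apply \eqref{eq:bwd} to the last waiting slot of the greedy policy, or to $t=0$ if there is none. It gives $\rho(N+M-T)\le\Gamma\Delta(n_t)-\theta n_t$. The right side is negative for $n_t>S$, and is at most $C\Gamma\Delta(S)$ otherwise.

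\begin{theorem}\label{th:blind}
For all $N\ge3$ and every arrival process satisfying Assumption~\ref{as}, the blind policy has
\[
\E[W-M]\le C\sqrt\ell,\qquad \E K\le\one\{\theta>0\}\log_2\log N+C\sqrt\ell .
\]
\end{theorem}

\noindent\textbf{Proof:}
By \eqref{eq:fwd} and \eqref{eq:S},
\begin{equation}\label{eq:est}
|\hat\theta_t-\theta|\le\frac{C\Gamma\omega(s_t)}{\sqrt{s_t}},\qquad\text{and}\qquad
|\hat\theta_t-\theta|\le\min\Big\{\frac{|\theta|}2,\frac{L(s_t)}{\sqrt{s_t}}\Big\}\ \text{ if }s_t>S .
\end{equation}
Call $s=s_{t_0}$ the \emph{scale} of a stall that begins in slot $t_0$. In that slot $b_{t_0}=0$, so $1\le W_{t_0}=Z_{t_0}\le M$ and $\hat\theta_{t_0}>0$. By \eqref{eq:est}, a stall of scale $s>S$ can occur only if $\theta>0$, and then $\theta=1/\ell$.

\emph{Step 1: excess waiting.} Suppose that the last slot $t$ of a stall has $W_t>M$. We claim that its scale is at most $S$ and that $W_t-M=O_\Gamma(\sqrt\ell)$. This proves the first inequality of the theorem.

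We have $N+W_t-T\ge W_t-M>0$ and $\beta_t=b_t\ge W_t-M\ge1$. Since \eqref{eq:resume} fails in slot $t$, one of two cases occurs.

In the first case $t-t_0<d$, so $W_t-M<d$. If $\theta\le0$, we already know that $s\le S$. If $\theta>0$, then \eqref{eq:bwd} at $t_0$ gives
\[
0<-\theta n+\Gamma\Delta(n)+\rho d .
\]
As $d\le C\sqrt n$, \eqref{eq:S} forces $s\le n\le S$. Now \eqref{eq:est} and $\theta^+\ell\le1$ give
\[
d\le Cs^{1/4}\big(s/\ell^2+\Gamma^2\omega(s)^2\big)=O_\Gamma(\sqrt\ell).
\]

In the second case $b_t<n(\hat\theta_t-L(s_t)/\sqrt{s_t})$. Then \eqref{eq:bwd} and \eqref{eq:est} give
\[
0<b_t-\theta n+\Gamma\Delta(n)\le\frac n{\sqrt{s_t}}\big(C\Gamma\omega(s_t)-L(s_t)\big).
\]
Hence $s\le s_t\le S$ and $(1+\log s_t)^2\le C\Gamma$. It follows that $W_t-M\le\min(t,b_t)\le s_t=O_\Gamma(1)$.

\emph{Step 2: stalls of small and intermediate scale.} For $k=1,2,4,\dots$, split the stalls of scale $s\in[k,2k)$ into two groups, according to whether $t_0\le n$ or $t_0>n$. Within each group, the values $W_{t_0}$ lie in an interval of length $C(\theta^+k+\Gamma\Delta(k))$. This follows from \eqref{eq:fwd} for the first group and from \eqref{eq:bwd} for the second. From one stall to the next, $W_{t_0}$ increases by at least the value $d$ of the earlier stall. The number of stalls in a group that have $d\ge d_0$ is therefore at most
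\begin{equation}\label{eq:group}
1+C(\theta^+k+\Gamma\Delta(k))/d_0 .
\end{equation}
Take $d_0=k^{1/4}$ and sum over $k\le S$. This shows that there are $O_\Gamma(\sqrt\ell)$ stalls of scale at most $S$, which finishes the proof unless $\theta=1/\ell>0$.

Fix a large constant $C_2$. Call a stall of scale $s>S$ \emph{intermediate} if $\theta\sqrt s\le C_2L(s)$, and \emph{long} otherwise. An intermediate stall has $s\le C\ell^3$ and, by \eqref{eq:est}, $d\ge\kappa\theta^2s^{5/4}$. By \eqref{eq:S} and \eqref{eq:group}, each group contains at most $1+C\ell k^{-1/4}$ such stalls. So, for any $m\ge\ell^2$, the number of intermediate stalls of scale greater than $m$ is at most
\begin{equation}\label{eq:mid}
C\ell m^{-1/4}+C\log(2\ell).
\end{equation}
With $m=\ell^2$, this bounds the number of all intermediate stalls by $C\sqrt\ell$.

\emph{Step 3: long stalls.} Consider a long stall with $n$ packets remaining that is followed by a stall with $n'$ remaining. Let playback resume in slot $\tau$, and put $\delta=L(s_\tau)/\sqrt{s_\tau}$. We have $\tau<T$ and $s_\tau\ge s$, so $\delta\le C\theta/C_2$. By \eqref{eq:resume} and \eqref{eq:est},
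\[
\beta_\tau\ge n(\theta-2\delta)\ge\theta n/2 .
\]
Apply \eqref{eq:bwd} at $\tau$ and at the first slot of the next stall, where the buffer is empty. We get
\[
\theta n'\le2n\delta+1+C\Gamma\Delta(n)\le Cn\delta .
\]
Since $\hat\theta_\tau>0$, we also have $\tau\ge A_\tau\ge\beta_\tau$, and hence $s_\tau\ge n/(2\ell)$. For $C_2$ large, these estimates give
\[
n'\le n/2\qquad\text{and}\qquad n'\le C\ell^{3/2}\sqrt n\,L(n).
\]

Put $\xi(n)=n/(C_3\ell^3L(n)^2)$. The function $n/L(n)^2$ is increasing up to a constant factor, and $L(\sqrt n)\ge L(n)/8$. For $C_3$ large, the second inequality therefore implies $\xi(n'')\le\sqrt{\xi(n)}$ for all $1\le n''\le n'$. After $\lceil\log_2\log N\rceil$ long stalls we have $\xi\le e$, so at most $C\ell^4$ packets remain. The first inequality then allows at most $C\log(2\ell)$ further long stalls. \done

\section{Optimal Regret at All Loads}
\label{sec:all}

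\subsection{A Lower Bound on the Number of Stalls}

For $1\le m\le N$, let $t(m)$ be the first time at which $n_t=m$. Let $W^{(m)}$ and $K^{(m)}$ be the waiting time and the number of stalls up to $t(m)$.

\begin{lemma}\label{le:loglog}
If $\theta>0$, every policy satisfies
\[
c\,\E K^{(m)}+\tfrac12\E(W^{(m)}-M)^+\ge c\log_2\log N-C\log(2m\ell).
\]
\end{lemma}

\noindent\textbf{Proof:}
Put $N_0=N$ and $N_{j+1}=\lfloor\sqrt{N_j}/\log N_j\rfloor$. Stop at the first index $J$ with $N_J<\max(m^4,C)$. For $j<J$ we have $m\le N_j^{1/4}\le N_{j+1}\le N_j^{1/2}$. The quantity $\log N_j+2\log\log N_j+7$ decreases by at most a factor of two at each step. Hence $J\ge\log_2\log N-C\log(2m)$.

Fix $j<J$ and put $u_j=t(N_j)+N_j-N_{j+1}$. Suppose that no stall occurs between $t(N_j)$ and $t(N_{j+1})$. Then $t(N_{j+1})=u_j$, and so $A_{u_j}\ge N-N_{j+1}$. One of the following events must occur:
\begin{itemize}
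\item $N-N_{j+1}\le A_{u_j}<N$. By Lemma~\ref{le:fluct}(iii), this has probability at most $C/\log N_j$. These probabilities have a bounded sum.
\item $A_{u_j}\ge N$, in which case $N+W^{(m)}-T\ge N_{j+1}$. The number of indices $j$ for which the last inequality holds is at most
\[
1+\log_2\big(1+(W^{(m)}-M)^+\big)+\log_2(1+N+M-T).
\]
\end{itemize}
Every other index $j$ accounts for a different stall. Take expectations, and use \eqref{eq:MT} and $c\log_2(1+z)\le z/2+C$. \done

\subsection{The Optimal Regret}

For $\theta\neq0$, a change of variables in \eqref{eq:Psi} gives
\[
\Psi_\theta(y,n)=|\theta|^{-1/2}\,\Psi_{\operatorname{sgn}\theta}(|\theta|y,\theta^2n).
\]
As $u\to0$, we have $\Psi_{\pm1}(0,u)\asymp u^{1/4}$. As $s\to\infty$, $\mu_1(0,s)$ tends to $1$ and $\mu_{-1}(0,s)$ decays exponentially. The latter function has integral $\sigma^2/2$. Consequently, uniformly in $\sigma\in[1/B,B]$,
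\begin{equation}\label{eq:lim}
\lim_{u\to\infty}\Psi_{-1}(0,u)=\psi_-:=\sigma\sqrt c,\qquad
\lim_{u\to\infty}\Psi_{1}(0,u)=\psi_+:=\int_0^\infty\sqrt{2c\,h_1(s)}\,ds<\infty .
\end{equation}
In particular, $\Psi_\theta(0,N)\asymp\sqrt\ell$ at all loads.

\begin{theorem}\label{th:all}
For every $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$, $B$ and $c$, such that, for all $N\ge3$ and every arrival process satisfying Assumption~\ref{as},
\[
\Big|R^*-\Psi_\theta(0,N)-c\,\one\{\theta>0\}\log_2\log N\Big|\le\eta\,\Psi_\theta(0,N)+C_\eta .
\]
\end{theorem}

\noindent\textbf{Proof:}
It suffices to bound the error by $C\eta\sqrt\ell+C_\eta$ for small $\eta$. We choose $\alpha$ large depending on $\eta$, and then $\ell_0$ large.

If $\ell\le\ell_0$, the claim follows from Theorem~\ref{th:blind} and Lemma~\ref{le:loglog} with $m=1$. If $|\theta|\sqrt N\le\alpha$, it follows from Theorem~\ref{th:crit}, because then $\ell\ge\sqrt N/\alpha$. We may thus assume that $\ell=1/|\theta|>\ell_0$ and $N>m:=\lfloor\alpha^2\ell^2\rfloor$. By \eqref{eq:lim}, both $\Psi_\theta(0,N)$ and $\Psi_\theta(0,m)$ lie within $\eta\sqrt\ell$ of $\psi_\pm\sqrt\ell$, where the sign is that of $\theta$.

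\medskip
\noindent\textbf{Case 1: $\theta<0$.} We compare the file with the short file formed by its first $m$ packets. Let $M'\le M$ be the minimum waiting time for the short file. By \eqref{eq:fwd} and \eqref{eq:S}, $Z_t<0$ for $t>S$, and so $\E M\le C\ell$. If $M>M'$, then $t>A_t\ge m$ for some $t$, which implies $S>m$. Hence $\Pp(M>M')\le\eta^2$ for $\alpha$ large.

Put $D=\lceil\sqrt\ell/\eta\rceil$. Whenever its buffer is empty, the \emph{timer policy} waits for $D$ slots, or until the file has arrived if that is sooner. It has at most $1+M/D$ stalls, and each of them ends with $W_t<M+D$. Note that
\begin{equation}\label{eq:transfer}
D\,\Pp(M>M')+c(1+\E M/D)\le C\eta\sqrt\ell+C .
\end{equation}

For the upper bound, play the short file by its threshold policy, and then continue with the timer policy. The continuation stalls only if $M>M'$. The regret therefore exceeds that on the short file by at most \eqref{eq:transfer}.

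For the lower bound, let $W_t$ be the waiting process of any policy for the whole file. Let $\widehat W_t$ be that of the timer policy for the short file. The process $\min(W_t,\widehat W_t)$, stopped when the short file has arrived, defines a policy for the short file. It begins a stall only when one of the two policies does. Its excess waiting time is at most
\[
\min(W-M',D)\le W-M+D\,\one\{M>M'\}.
\]
Its regret therefore exceeds that of the given policy by at most \eqref{eq:transfer}. Theorem~\ref{th:crit}, applied to the short file, completes both bounds.

\medskip
\noindent\textbf{Case 2: $\theta>0$.} A player that turns greedy at time $t(m)$ waits $\max(W^{(m)},M)$ slots in total. Apply Theorem~\ref{th:crit} to the part of the session after $t(m)$. Given the policy up to $t(m)$, the least possible regret is
\begin{equation}\label{eq:split}
\E\big[cK^{(m)}+(W^{(m)}-M)^++\Psi_\theta(b_{t(m)},m)\big]+O(1),
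\end{equation}
where the error depends on $\alpha$.

For the upper bound, follow the blind policy up to $t(m)$, with $\hat\theta_t$ replaced by $\theta$ and $s_t$ replaced by $n_{t-1}$. The proof of Theorem~\ref{th:blind} still applies, since \eqref{eq:est} and the bound $s_\tau\ge n/(2\ell)$ become trivial. All stalls before $t(m)$ have scale greater than $m$. The excess in Step 1 and the stalls of scale at most $S$ therefore occur only on the event $\{S>m\}$. By the Cauchy--Schwarz inequality, \eqref{eq:mid} and Step 3,
\[
\E\big[cK^{(m)}+(W^{(m)}-M)^+\big]\le c\log_2\log N+C\sqrt\ell\,\big(\Pp(S>m)^{1/2}+\alpha^{-1/2}\big)+C\log(2\ell).
\]
The factor in parentheses is at most $\eta$ for $\alpha$ large. Since $\Psi_\theta(b,m)\le\Psi_\theta(0,m)$, the upper bound follows.

For the lower bound, by \eqref{eq:split} and Lemma~\ref{le:loglog}, it suffices to prove that
\begin{equation}\label{eq:goal}
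\tfrac12\E(W^{(m)}-M)^++\E\Psi_\theta(b_{t(m)},m)\ge(1-3\eta)\psi_+\sqrt\ell .
\end{equation}
Choose $z$ with $\Phi(z)=1-\eta$, and let $\mathcal E=\{b_{t(m)}\le\theta m-z\sigma\sqrt m\}$. For $0\le y\le u-z\sigma\sqrt u$ and fixed $s$,
\[
\mu_1(y,u-s)\ge\Phi\Big(\frac{z\sigma\sqrt u-s}{\sigma\sqrt{u-s}}\Big)\longrightarrow1-\eta\qquad(u\to\infty).
\]
By Fatou's lemma and scaling, $\Psi_\theta(b_{t(m)},m)\ge(1-2\eta)\psi_+\sqrt\ell$ on $\mathcal E$ when $\alpha$ is large. This proves \eqref{eq:goal} if $\Pp(\mathcal E)\ge1-\eta$.

Suppose instead that $\Pp(\mathcal E^c)>\eta$. On $\mathcal E^c$, fewer than $\rho m+z\sigma\sqrt m$ packets have yet to arrive. By Lemma~\ref{le:fluct}(iii), they all arrive within $m-\lceil\sqrt m\rceil$ slots with conditional probability at least some $\kappa_\eta>0$ that does not depend on $\alpha$. When this happens, $N+W^{(m)}-T\ge\sqrt m$. On the other hand, \eqref{eq:MT} gives
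\[
\Pp(N+M-T>\sqrt m/2)\le C/\alpha\le\eta\kappa_\eta/2
\]
for $\alpha$ large. Hence $\E(W^{(m)}-M)^+\ge\eta\kappa_\eta\ell/4$, which implies \eqref{eq:goal} for $\ell_0$ large. \done

\begin{corollary}\label{cor}
The blind policy has regret at most $C(1+R^*)$, uniformly in $N$ and in the load. For fixed $\rho<1$, both its regret and $R^*$ equal $c\log_2\log N+O(1)$. For fixed $\rho>1$, both are $O(1)$. The $O(1)$ terms depend on $\rho$, $B$ and $c$.
\end{corollary}

\noindent\textbf{Proof:}
Compare Theorem~\ref{th:blind} with Theorem~\ref{th:all} for $\eta=1/2$, using $\Psi_\theta(0,N)\asymp\sqrt\ell$. For fixed $\rho\ne1$, the scale $\ell$ is bounded. \done

\section{Application to Streaming Service}
\label{sec:app}

In this section the arrivals are Poisson.

\subsection{The Cost of a Fixed Threshold}

The rule analyzed in \cite{Xu} uses one integer $x\ge1$. At the start and after each starvation, it waits until $x$ packets, or all remaining packets, are available.

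\begin{Proposition}\label{pr:fixed}
Fix $\rho<1$. For all large $N$, every fixed threshold has regret at least $\kappa\sqrt N$, even if it is chosen as a function of $N$ and $\rho$. Here $\kappa>0$ depends on $\rho$ and $c$.
\end{Proposition}

\noindent\textbf{Proof:}
Suppose that $R\le\eta^2\sqrt N$, where $\eta$ is small and $N$ is large. Then $\E K+1\le C\eta^2\sqrt N$. Since $M\ge Z_N$, Lemma~\ref{le:fluct}(ii) gives $\theta N\le\E W\le Cx(\E K+1)$. Hence $x\ge\sqrt N$.

Put $k=\lceil\eta\sqrt N\rceil$ and $u=t(k)$. Exactly $N-k-1$ of the slots up to $u$ follow a playing slot. They are selected predictably, so the number $Y$ of arrivals in them is Poisson with mean $\rho(N-k-1)$. The other slots form at most $K+1$ prefetching phases. Each phase overshoots its target by an amount with conditional mean at most $\rho$. The total overshoot therefore exceeds $k$ with probability at most $C\eta$.

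If $A_u<N$, then every one of these phases had target $x$, and $N-k\le A_u<N$. If also the total overshoot is at most $k$, then $Y$ belongs to one of at most $2k$ fixed residue classes modulo $x$. The Poisson law is unimodal, so each class has probability at most $1/x+C/\sqrt N$. Thus $\Pp(A_u<N)\le C\eta\le1/2$.

When $A_u\ge N$, we have $N+W-T\ge k$. By \eqref{eq:MT}, $\E[W-M]\ge k/2-C>\eta^2\sqrt N$, which is a contradiction. \done

\subsection{The Cost of an Unknown Rate}

The constant factor in Corollary~\ref{cor} cannot be replaced by $1+o(1)$ for any policy that does not know the rate.

\begin{Proposition}\label{pr:price}
No sequence of policies that use only $N$, $c$, the observed arrivals and independent randomization has regret $(1+o(1))R^*$ both at $\rho=1$ and at $\rho=1-N^{-1/2}$.
\end{Proposition}

\noindent\textbf{Proof:}
Suppose that such a sequence exists. Consider only slots with $n_t\ge N/2$. In this range, the thresholds $x_0(n)$ and $x_1(n)$ for the two loads satisfy $x_1-x_0\ge4D$, where $D=\kappa N^{1/4}$. Let $H$ be the number of waiting slots with $y_t\ge x_0+D$.

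At the first load, \eqref{eq:R2} and \eqref{eq:Ups} give $\E H=o(\sqrt N)$. The likelihood ratio of the second load to the first over $2N$ slots has second moment $e^2$. Also $T\le2N$ with probability tending to one. So $H=o(\sqrt N)$ in probability at the second load, to which the rest of the proof refers.

Call a stall \emph{low} if $y^-<x_0+D$. By \eqref{eq:R2}, the expected number of stalls with $y^+\le x_1-D$ is $o(N^{1/4})$. By Chernoff bounds, with probability tending to one, any $j$ consecutive slots among the first $2N$ bring between $j/2-N^{1/8}$ and $2j+N^{1/8}$ packets. On this event, a low stall with $y^+>x_1-D$ contributes at least $D/2$ slots to $H$. There are therefore $o(N^{1/4})$ low stalls, in probability.

On the same event, each low stall has at most $CN^{1/4}$ slots not counted in $H$. The other stalls have none. Hence $Z_{\lfloor N/2\rfloor}\le W_{\lfloor N/2\rfloor}=o(\sqrt N)$ in probability, which contradicts the central limit theorem. \done

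\subsection{A Numerical Example}

Take $\rho=\sigma=1$ and $25$ packets per second. Suppose that a stall costs as much as two seconds of waiting, so that $c=50$. By \eqref{eq:quarter}, the threshold policy collects $124$ packets, or about $5$ seconds of video, when ten minutes remain. It collects $70$ packets when one minute remains. For a ten-minute file, the leading term of the regret is about $3.8$ seconds. These figures evaluate the formulas and do not include the $O(1)$ term.

\section{Conclusion and Discussion}
\label{sec:concl}

For a constant playback rate and arrivals satisfying Assumption~\ref{as}, the optimal regret is, to leading order, the sum of two terms. One has order $\min(N^{1/4},|1-\rho|^{-1/2})$ and depends on the traffic only through its mean and asymptotic variance. The other is $c\log_2\log N$ and appears when the network is slower than playback. Thus the avoidable cost is largest near the critical load, although the unavoidable delay is much larger for $\rho<1$. Since the threshold policy ignores the channel state, Theorem~\ref{th:crit} also shows that observing this state saves at most a constant near the critical load.

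We have not made the additive constants explicit. When $\rho\to1$ and $|1-\rho|\sqrt N\to\infty$, we prove only that the error is small relative to $\Psi_\theta(0,N)$. Random playback durations, as in the M/M/1 model of \cite{Xu}, are outside our model, and so are finite buffers, bit-rate adaptation and viewers who leave early.

\begin{table}[!htb]
\centering
\begin{tabular}{|c|l|}
\hline {\bf Notation} & {\bf Meaning}\\
\hline $N$, $T$ & File size and download completion time\\
\hline $\rho$, $\theta$, $\sigma^2$ & Load, mean deficit $1-\rho$, asymptotic variance\\
\hline $\ell$ & $\min\{\sqrt N,\max(1,1/|\theta|)\}$\\
\hline $b_t$, $\beta_t$, $n_t$ & Buffered, available and unplayed packets\\
\hline $W$, $M$ & Total waiting time and its minimum with hindsight\\
\hline $K$, $c$ & Number of stalls and penalty per stall\\
\hline $R$, $R^*$ & Regret and optimal regret\\
\hline $x(n)$ & Rebuffering threshold with $n$ packets unplayed\\
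\hline $\Psi_\theta$ & Brownian cost function \eqref{eq:Psi}\\
\hline $\Gamma$, $S$ & Random fluctuation bound and its scale\\
\hline
\end{tabular}
\caption{Main symbols}
\end{table}

\section*{Appendix}

\subsection{Proof of Lemma~\ref{le:fluct}}

Assumption~\ref{as} gives $\E[e^{\gamma\varepsilon_t}\mid\F_{t-1}]\le e^{C\gamma^2}$ for $|\gamma|\le1/C$. Fix a stopping time $\tau$ and $k\ge1$. Apply the maximal inequality to the supermartingales
\[
\exp\Big(\pm\gamma\sum_{i=1}^j\varepsilon_{\tau+i}-C\gamma^2j\Big),\qquad\gamma=\kappa/\sqrt k .
\]
This yields a variable $\Gamma_{\tau,k}\ge1$ with $\Pp(\Gamma_{\tau,k}>u\mid\F_\tau)\le Ce^{-u/C}$ and
\begin{equation}\label{eq:line}
|A_{\tau+j}-A_\tau-\rho j|\le\Gamma_{\tau,k}\sqrt k+\frac{\rho j}{2\sqrt k}\qquad\text{for all }j\ge0 .
\end{equation}
Hence $k$ packets arrive within $C(k+\Gamma_{\tau,k}\sqrt k)$ slots, which proves (ii). Up to that time, and also for $j\le k$, the right side of \eqref{eq:line} is at most $C\Gamma_{\tau,k}\sqrt k$.

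For $k=1,2,4,\dots$, let $\tau_k$ be the first time at which $N-A_t\le k$. Define
\[
\Gamma=C\sup_k\frac{\Gamma_{0,k}+\Gamma_{\tau_k,k}}{\omega(k)} .
\]
Its tail bound follows from $\sum_ke^{-u\omega(k)/C}\le Ce^{-u/C}$ for $u\ge1$. Taking $k/2<t\le k$ gives \eqref{eq:fwd}. For $t<T$, take $k/2<N-A_t\le k$. Apply \eqref{eq:line} from $\tau_k$ at the times $t$, $T-1$ and $T$. Since $A_{T-1}<N\le A_T$, we obtain
\[
|\rho(T-t)-(N-A_t)|\le C\Gamma_{\tau_k,k}\sqrt k .
\]
The identities $N+W_t=t+n_t$ and $N-A_t=n_t-b_t\le n_t$ now give \eqref{eq:bwd}.

For (iii), we use the following martingale inequality of Heyde and Brown \cite{HB}, in the form given by Haeusler \cite{Haeusler}. If $X_1,\dots,X_k$ are martingale differences and $V$ is the sum of their conditional variances, then
\[
\sup_z\Big|\Pp\Big(\sum X_i\le z\Big)-\Phi(z)\Big|\le C\Big(\sum\E X_i^4+\E(V-1)^2\Big)^{1/5}.
\]
Take $X_i=\varepsilon_{\tau+i}/(\sigma\sqrt k)$, conditionally on $\F_\tau$. By Assumption~\ref{as}, $\sigma^2k(V-1)$ is a bounded term plus a sum of $k$ bounded martingale differences. Both terms in parentheses are therefore $O(1/k)$. Passing from $\sum\varepsilon_{\tau+i}$ to the centered arrivals changes the sum by at most $2B$, which adds an error $O(k^{-1/2})$. \done

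\subsection{Proof of Lemma~\ref{le:smooth}}

The function
\[
p(y,s)=-\partial_y\mu(y,s)=\frac{y}{\sigma s^{3/2}}\,\varphi\Big(\frac{y-\theta s}{\sigma\sqrt s}\Big)
\]
is the density of the Brownian first passage time to $y>0$. It satisfies $\Lop p=0$ and vanishes to all orders as $s\downarrow0$. For $n\le N$, its explicit form and $|\theta|\sqrt n\le\alpha$ give
\[
\int_0^{n/2}p(y,s)\,ds\le Ce^{-v^2/C},\qquad |\partial_s^jp(y,s)|\le Cn^{-1-j}e^{-v^2/C}\quad(n/2\le s\le n).
\]

Both $-U_y$ and $-\Psi_y$ have the form $I(y,n)=\int_0^nq(n-s)p(y,s)\,ds$, with $q=1$ and $q=r$ respectively. Since $\sqrt n\,h(n)$ is a smooth positive function of $\theta\sqrt n$, we have $|q^{(j)}(n)|\le Cn^{-\nu-j}$, with $\nu=0$ and $\nu=1/4$ respectively. For fixed $a\in(0,n)$, write
\[
I(y,n)=\int_0^aq(n-s)p(y,s)\,ds+\int_0^{n-a}q(s)p(y,n-s)\,ds .
\]
Differentiate $j$ times in $n$, and then set $a=n/2$. Each resulting integral and boundary term is at most $Cn^{-\nu-j}e^{-v^2/C}$ in absolute value. This proves the bounds for $i=1$, and integration over $[y,\infty)$ proves them for $i=0$.

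The equation $\Lop p=0$ passes to $I$, and then to $U$ and $\Psi$. Writing it as $\frac{\sigma^2}2f_{yy}=f_n+\theta f_y$ gives the bounds for larger $i$ by induction. These bounds hold for derivatives of every fixed order, so the derivatives extend continuously to $y=0$. As $y\downarrow0$, the first passage law converges to a unit mass at zero, and hence $I(0,n)=q(n)$. Finally, $F_y(0,n)=h(n)$ follows by differentiating
\[
F(y,n)=\Phi\Big(\frac{y-\theta n}{\sigma\sqrt n}\Big)-e^{2\theta y/\sigma^2}\Phi\Big(\frac{-y-\theta n}{\sigma\sqrt n}\Big).
\]
\done

\subsection{Proof of Lemma~\ref{le:dynkin}}

Let $\nu\in\{0,1/2\}$, and let $f$ be a smooth function with
\begin{equation}\label{eq:class}
|\partial_y^i\partial_n^jf|\le Cn^{\nu-\frac i2-j}(1+v)^{-2-i}\qquad(i+j\le3).
\end{equation}
We follow the process $f(y_t,n_t)+\frac12g'_tf_{yy}(y_t,n_t)$, and split slot $t$ into two moves.

The first move takes $(y,n)=(y_{t-1},n_{t-1})$ to $(y+\delta,n-1)$, where $\delta=\varepsilon_t-\theta$, and replaces $g'_{t-1}$ by $g'_t$. We have $y+\delta\ge0$ and $\delta\ge-2B-1$. The weight $(1+v)^{-2}$ therefore increases by at most a constant factor along the move. By Taylor's formula, the increment is
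\[
\delta f_y-f_n+\tfrac12(\delta^2+g'_t-g'_{t-1})f_{yy}+O\big((1+|\delta|^3)\,n^{\nu-3/2}(1+v)^{-2}\big).
\]
Put $e'_t=n_{t-1}^{-1}(1+v_{t-1})^{-2}$. By Assumption~\ref{as} and $\theta^2\le\alpha^2/n$, the conditional mean of the increment is $\Lop f+O(n^{\nu-1/2}e'_t)$.

The second move adds $w_t$ to both coordinates. In a waiting slot $b_t<n_t$, so $y_t\le3n_t/2$ and $1+v_t\le C\sqrt{n_t}$. The increment is therefore
\[
w_t\big[(f_y+f_n)(y_t,n_t)+O(n_t^{\nu-1/2}e_t)\big].
\]

We have $\E t_*\le N+\E T<\infty$, so we may sum the conditional means up to $t_*$. The terminal value and the initial correction term are $O(1)$. Thus
\begin{equation}\label{eq:dyn}
-f(y_0,N)=\E\sum_{t\le t_*}\Big[\Lop f(y_{t-1},n_{t-1})+w_t(f_y+f_n)(y_t,n_t)+O\big(n_*^{\nu-1/2}(e'_t+w_te_t)\big)\Big]+O(1).
\end{equation}
The implied constant inside the sum does not depend on $n_*$.

We first apply this to a Lyapunov function. Put $v_*=4\alpha+2\sigma^2+4$. Choose a smooth positive function $\chi$ with $\chi(0)=1$ such that $\chi'/\chi$ equals $(2\alpha+2)/\sigma^2$ on $[0,v_*]$, equals $-3/v$ on $[v_*+1,\infty)$, and is at least $-1$ everywhere. Then $\chi(v)\asymp(1+v)^{-3}$. The function $\Lambda(y,n)=\int_v^\infty\chi(u)\,du$ satisfies \eqref{eq:class} with $\nu=0$. Moreover,
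\begin{align*}
\Lop\Lambda&=-\frac1n\Big[\frac{\sigma^2}2\chi'+\Big(\frac v2-\theta\sqrt n\Big)\chi\Big]\le-\frac{(1+v/4)\chi}{n},\\
\Lambda_y+\Lambda_n&=-\frac{\chi}{\sqrt n}\Big(1-\frac y{2n}\Big)\le-\frac{\chi}{4\sqrt n}\qquad(y\le3n/2).
\end{align*}
Since $\Lambda$ is bounded, \eqref{eq:dyn} gives
\[
(\kappa-Cn_*^{-1/2})\,\E\sum_{t\le t_*}(e'_t+w_te_t)\le O(1).
\]
For $n_*$ large, the expectation is therefore bounded. This proves the first claim.

By Lemma~\ref{le:smooth}, the functions $U$ and $\Psi$ satisfy \eqref{eq:class} with $\nu=1/2$. They also satisfy $\Lop f=0$ and $f_n(y_t,n_t)=O(e_t)$. The second claim now follows from \eqref{eq:dyn}. \done

\end{document}
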